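# Spurious error correction in large VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the estimates that accompany Johansen's cointegration test. The data is an $N$-dimensional Gaussian random walk of length $T$, the de-trended procedure of Bykhovskaya and Gorin is run with a fixed order $k$, and $T/N$ has a finite limit above $k+1$. We show that the estimated adjustment matrix splits into the usual canonical correlations and a rotation. Up to a common change of basis and an error $N^{-1+\epsilon}$ in norm, the rotation is Haar distributed and independent of the Jacobi ensemble that governs the correlations. For a fixed fitted rank, the adjustment matrix has real Ginibre fluctuations, asymptotically independent of the Airy$_1$ limit of the test. We also find the limiting autocorrelations of each of the $N$ estimated relations. They are explicit damped oscillations, and the edges of the Wachter law are exactly the points of critical damping.

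## 1. Introduction

### 1.1. Motivation

The procedure of Johansen [J91] returns eigenvalues $\lambda_i$, cointegrating vectors $\hat\beta_i$, and adjustment coefficients $\hat\alpha_i$. The eigenvalues select the rank. The economic conclusions come from the other two outputs, which say what the equilibrium relations are and how fast deviations from them die out.

When $N$ is proportional to $T$, the eigenvalues are well understood. Onatski and Wang [OW18, OW19] found their limiting Wachter distribution and explained why the classical test finds cointegration where there is none. Bykhovskaya and Gorin [BG22] coupled a de-trended version of them with the Jacobi ensemble and obtained an Airy$_1$ limit. They treated any fixed number of lags in [BG24].

We ask what the rest of the output looks like. *Which error correction mechanism does the procedure report when the data contains none?* A count of parameters shows that the eigenvalues cannot answer this. Even for one lag, the de-trended moment matrices have $N(N+1)/2$ invariants under changes of coordinates, and only $N$ of them are Johansen's eigenvalues.

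We know of no published answer. The nearest results describe principal components of random walks [OW21] and canonical variables of signal-plus-noise data [BG23].

### 1.2. Results

We assume a Gaussian random walk, the de-trended procedure of a fixed order $k$, and a finite limit of $T/N$ above $k+1$. For this summary take $k=1$, and write $\Lambda=\operatorname{diag}(\lambda_i)$.

First, the missing invariants form a rotation:
$$\hat\beta^*\hat\alpha=-\Lambda^{1/2}(I+O)\Lambda^{1/2},\qquad O\in SO(N).$$
After a common conjugation, $(\Lambda,O)$ is within $N^{-1+\epsilon}$ of a Jacobi spectrum and an independent Haar rotation. This extends the couplings of [BG22, BG24] from the eigenvalues to the whole adjustment matrix, with the same precision.

Second, a model of fixed rank $r$ has $r$ non-unit roots. They cluster around $1-\lambda_1$, and on the scale $\lambda_1/\sqrt N$ they converge to the eigenvalues of an $r\times r$ real Ginibre matrix. This limit is independent of the limit of the test statistic.

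Third, the in-sample autocorrelations of the $i$th relation are asymptotically explicit polynomials in $\lambda_i$, uniformly in $i$. The first two are $1-\lambda_i$ and $(1-\lambda_i)(1-(1+c)\lambda_i)$, where $c=\lim N/T$. For $k>1$ the same formulas hold for the residual series, with another value of $c$.

### 1.3. Techniques

We use the idea of [BG22] of replacing the cyclic shift by a Haar orthogonal matrix. We then factor this matrix along the subspaces that occur in the regressions. Such factorizations go back to Wall [W59] and Brady and Watt [BW02]. Removing the first factor is the projection of Neretin [N02], which was brought to this problem in [BG24].

The other two factors turn out to be the Cayley transforms of the two blocks that [BG22] integrate out on the way to the Jacobi ensemble. The change of variables is theirs. Our contribution is to identify these blocks and use them: one is the rotation $O$, and the two together determine the autocorrelations.

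We compute the autocorrelations by differentiating an invariance, as Pastur and Vasilchuk [PV00] do for sums of random matrices. Theorems 3 and 5 are analogous to quantum ergodicity results for Wigner eigenvectors [CES21, CES22], but the proofs are different.

### 1.4. Outline of the paper

Section 2 defines the estimates and Section 3 states their limits. Section 4 presents the solvable model. Section 5 gives an extension to the original Johansen procedure, and Section 6 lists open problems. The proofs are in Section 7.

## 2. Setting

### 2.1. Building block

We observe
$$\Delta X_t=\mu+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $X_0,\mu\in\mathbb R^N$ are arbitrary and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ non-degenerate. We fit a VAR of fixed order $k\ge1$. Put $n=T-1-(k-1)N$. All limits are taken as
$$N\to\infty,\qquad N/n\to c\in(0,\tfrac12).\tag{2}$$

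We write $A^*$ for the transpose and $\|A\|$ for the operator norm. "W.h.p." means with probability tending to one.

### 2.2. Estimation

The regressions are those of [BG22] and [BG24, Procedure 2].

**Step 1.** Set $\tilde X_t=X_{t-1}-\frac{t-1}T(X_T-X_0)$. Read the time indices of $\tilde X$ and $\Delta X$ modulo $T$.

**Step 2.** Regress $\Delta X_t$ and $\tilde X_t$ on a constant and $\Delta X_{t-1},\dots,\Delta X_{t-k+1}$. Let $R_0$ and $R_1$ be the $N\times T$ matrices of residuals. Let $\hat\Gamma_j$ be the coefficients in the first regression, and put $\hat\Gamma=I-\sum_j\hat\Gamma_j$.

**Step 3.** With $S_{ab}=R_aR_b^*$, choose $\hat\beta=(\hat\beta_1,\dots,\hat\beta_N)$ such that
$$\hat\beta^*S_{11}\hat\beta=I,\qquad \hat\beta^*S_{10}S_{00}^{-1}S_{01}\hat\beta=\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_N).$$
The signs of the columns are chosen by independent fair coins.

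**Step 4.** Put $\hat\alpha=S_{01}\hat\beta$. Define the *adjustment matrix* and the *relations* by
$$\Psi=\hat\beta^*\hat\Gamma^{-1}\hat\alpha,\qquad y_i=R_1^*\hat\beta_i\in\mathbb R^T.$$

The model of rank $r$ keeps the first $r$ columns of $\hat\alpha$ and $\hat\beta$. Its adjustment matrix is the top-left $r\times r$ corner $\Psi_r$. If $k=1$, then $\hat\Gamma=I$ and the fitted relations follow a VAR(1) with matrix $I+\Psi_r$. The eigenvalues of that matrix are the non-unit roots of the fitted model. For $k>1$, the factor $\hat\Gamma^{-1}$ is the long-run multiplier of the lagged differences.

**Proposition 1.** *Take any data for which the $kN$ de-meaned coordinates of $\Delta X_t,\dots,\Delta X_{t-k+1}$ are linearly independent series. Then $\hat\Gamma$ and $\Lambda$ are invertible, and*
$$\Psi=-\Lambda^{1/2}(I+O)\Lambda^{1/2}\quad\text{with}\quad O\in SO(N).\tag{3}$$
*If $k=1$, every function of $(S_{00},S_{01},S_{11})$ that is invariant under invertible linear maps of the data is a function of $(\Lambda,O)$.*

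Under (1) and (2) the independence condition holds w.h.p., by the proof of Lemma 8.

## 3. Asymptotic results

### 3.1. The adjustment matrix

The Jacobi ensemble $\mathbf J(N;a,b)$ is the law on symmetric matrices $0<M<I$ with density proportional to $\det(M)^{a-1}\det(I-M)^{b-1}$. We need
$$\mathbf J\Bigl(N;\frac N2,\frac{T-(k+1)N}2\Bigr).\tag{4}$$
Its limiting spectral distribution is the Wachter law
$$d\nu=\frac{(1+c)\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c\,\lambda(1-\lambda)}\,d\lambda,\qquad \lambda_\pm=\frac{c}{(\sqrt2\mp\sqrt{1-c})^2}.\tag{5}$$
With a deterministic centering $m_N\to\lambda_+$ and scale $s_N\asymp N^{-2/3}$, its largest eigenvalues converge to the Airy$_1$ points $\mathfrak a_1>\mathfrak a_2>\dots$.

**Theorem 2.** *Assume (1) and (2). On an extension of the probability space there are a diagonal matrix $\Lambda'$ of ordered eigenvalues of (4), a Haar element $O'$ of $SO(N)$ independent of $\Lambda'$, and a random orthogonal $Q$, such that for every $\epsilon>0$, w.h.p.,*
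$$\|Q^*\Lambda Q-\Lambda'\|+\|Q^*OQ-O'\|\le N^{-1+\epsilon}.$$

The matrix $Q$ depends on $O'$, so individual entries of $\Psi$ need a further argument. Let $\mathcal G_r$ be the real Ginibre matrix, that is, an $r\times r$ matrix of i.i.d. $\mathcal N(0,1)$ variables.

**Theorem 3.** *Assume (1) and (2), and fix $r$. Then*
$$\left(\frac{\sqrt N}{\lambda_1}(\Psi_r+\lambda_1I),\ \Bigl(\frac{\lambda_i-m_N}{s_N}\Bigr)_{i\le r}\right)\xrightarrow{d}\bigl(\mathcal G_r,\ (\mathfrak a_i)_{i\le r}\bigr),$$
*and the two components of the limit are independent.*

The next statement concerns ranks proportional to $N$. Although all $N$ true roots equal one, dropping any fixed fraction of the relations leaves a uniformly stable system.

**Corollary 4.** *Assume (1), (2) and $k=1$. For each $\eta\in(0,1)$ there is $\kappa>0$ such that, w.h.p., $\|I+\Psi_r\|\le1-\kappa$ for all $r\le(1-\eta)N$.*

### 3.2. The relations

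Let $F$ be the cyclic shift, $(Fx)_t=x_{t+1}$. The relations have mean zero and norm one, so $\langle y_i,F^sy_j\rangle$ is their cyclic sample correlation at lag $s$. Define polynomials in $\lambda$ by $\rho_0=1$, $\rho_1=1-\lambda$ and
$$\rho_s=\bigl(2-c-(1+c)\lambda\bigr)\rho_{s-1}-(1-c)(1-\lambda)\rho_{s-2}.\tag{6}$$

Let $P_0,P_1$ be the orthogonal projectors onto the row spaces of $R_0,R_1$. Call a unit vector $y$ a *$\delta$-relation with parameter* $\lambda\in[0,1]$ if
$$\|y-P_1y\|+\|P_1P_0y-\lambda y\|\le\delta.$$
Thus $y_i$ is a $0$-relation with parameter $\lambda_i$.

**Theorem 5.** *Assume (1) and (2), and fix $s\ge0$. Then, in probability,*
$$\max_{i,j\le N}\bigl|\langle y_i,F^sy_j\rangle-\mathbf 1_{i=j}\,\rho_s(\lambda_i)\bigr|\to0.$$
*More generally, let $\delta_N\to0$. Then $\langle y,F^s\tilde y\rangle-\rho_s(\lambda)\langle y,\tilde y\rangle\to0$ in probability, uniformly over all $\delta_N$-relations $y,\tilde y$, where $\lambda$ is the parameter of $y$.*

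### 3.3. Discussion

*Speed of adjustment.* For $N=1$, formula (3) forces $\Psi=-2\lambda_1$. In large dimension the diagonal of $O$ is negligible, and the reported speed is half of that. For $k=1$, the probability that all $r$ fitted roots are real tends to $2^{-r(r-1)/4}$, by Edelman's formula for $\mathcal G_r$ [E97]. A model of rank two therefore reports a cycle with limiting probability $1-1/\sqrt2$.

*Critical damping.* The characteristic equation of (6) has discriminant
$$(1+c)^2(\lambda-\lambda_-)(\lambda-\lambda_+).$$
Its roots are non-real exactly when $\lambda$ is in the interior of the Wachter support. There the autocorrelations oscillate and decay like $((1-c)(1-\lambda))^{s/2}$. At the upper edge the roots merge:
$$\rho_s(\lambda_+)=a^s\Bigl(1-s+\frac{sa}{1-c}\Bigr),\qquad a=\sqrt{(1-c)(1-\lambda_+)}.$$

*Other estimators.* A unit vector in the row space of $R_1$ with $\|P_0y\|^2\ge\lambda_1-\delta^2$ is a $\delta$-relation with parameter $\lambda_1$. Hence any method that asymptotically attains the largest canonical correlation produces the critically damped autocorrelations.

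*Magnitudes.* The S&P 100 sample in [BG22] has $N=92$ and $T=521$. For random walks of this size and $k=r=1$, our limits give a fitted root of $0.31$ with standard deviation $0.07$. The first three autocorrelations are $0.31$, $0.06$ and $-0.02$, whereas the fitted model implies $0.31$, $0.10$ and $0.03$.

## 4. Outline of the proofs

### 4.1. Geometry

We work in the hyperplane $V\subset\mathbb R^T$ of vectors with mean zero, on which $F$ has no eigenvalue $1$. For an $N$-dimensional subspace $\mathcal U\subset V$ put $\mathcal K_0=0$ and
$$\mathcal K_j=\mathcal U+F\mathcal U+\dots+F^{j-1}\mathcal U,\qquad \mathcal Z=\mathcal K_{k-1},\qquad \mathcal K=\mathcal K_k,\qquad \mathcal L=(I-F)^{-1}\mathcal K.$$
Both $\mathcal K$ and $\mathcal L$ contain $\mathcal Z$. Let $\mathcal R_0=\mathcal K\ominus\mathcal Z$ and $\mathcal R_1=\mathcal L\ominus\mathcal Z$, where $\ominus$ denotes the relative orthogonal complement.

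If $\mathcal U$ is spanned by the de-meaned coordinates of $\Delta X_{t-k+1}$, then $\mathcal R_0,\mathcal R_1$ are the row spaces of $R_0,R_1$. Section 7.2 checks this and expresses $\Lambda$, $\Psi$ and $O$ through $(F,\mathcal U)$. Those expressions make sense for any orthogonal $F$ without eigenvalue $1$ for which $\dim\mathcal K=kN$.

### 4.2. The solvable model

In the *solvable model* $\mathcal U$ is fixed and $-F$ is a Haar element of $SO(V)$. Let $\mathcal F_0$ be the $\sigma$-algebra generated by $\mathcal Z$ and the restriction $F|_{\mathcal Z}$.

**Theorem 6.** *Let $n\ge2N$. In the solvable model, almost surely $F=F_0F_1F_2$, where the three factors are orthogonal and equal the identity on $\mathcal K^\perp$, $\mathcal R_0^\perp$ and $\mathcal L$, respectively. Moreover:*

1. *$F_0$ is $\mathcal F_0$-measurable. Given $\mathcal F_0$, the restriction of $-F_1F_2$ to $\mathcal Z^\perp$ is Haar on $SO(\mathcal Z^\perp)$.*
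2. *Given $\mathcal F_0$ and $\mathcal L$, the factors $F_1,F_2$ are independent. The restriction of $-F_1$ to $\mathcal R_0$ is Haar on $SO(\mathcal R_0)$, and the law of $F_2$ is invariant under conjugation by $SO(\mathcal L^\perp)$.*
3. *$\Lambda$ is distributed as the spectrum of (4), and $O$ is an independent Haar element of $SO(N)$.*

The law of $\Lambda$ alone is due to [BG22, BG24]. Theorem 2 follows from part 3, since the cyclic shift is close to a Haar matrix. For Theorem 3 we show that the change of basis $Q$ affects the corner of $O$ by $o_P(N^{-1/2})$. For Theorem 5 we use part 2 to replace $F_1$ and $F_2$ by scalars on $\mathcal R_0$ and $\mathcal L^\perp$, which leaves one $2\times2$ computation for each $\lambda_i$.

## 5. Extensions

An averaged form of Theorem 5 holds without de-trending and in the presence of true cointegration.

**Proposition 7.** *Assume (2), and replace (1) by*
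$$\Delta X_t=\mu+\Pi X_{t-1}+\sum_{j<k}\Gamma_j\Delta X_{t-j}+\varepsilon_t,\qquad \operatorname{rank}\Pi+\sum_j\operatorname{rank}\Gamma_j=o(N),$$
*with the same Gaussian errors. Run Steps 2–4 with $X_{t-1}$ in place of $\tilde X_t$ and with actual presample values. Suppose that both residual matrices have rank $N$, and denote the output by $\check\lambda_i,\check y_i$. For fixed $s$, in probability,*
$$\frac1N\sum_{i=1}^N\bigl|\langle\check y_i,F^s\check y_i\rangle-\rho_s(\check\lambda_i)\bigr|\to0.$$

## 6. Conclusion

For Gaussian random walks in the proportional regime, the de-trended Johansen procedure reports error correction that is fast, stable and explicitly predictable. Its adjustment matrix is described by the Jacobi ensemble together with an independent rotation.

We have not proved Theorem 3 for growing $r$, for non-Gaussian errors, or without de-trending. The power of the asymptotically standard normal statistic $\sqrt N(\Psi_{11}+\lambda_1)/\lambda_1$ is also open.

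## 7. Appendix

Positive constants $C,\kappa$ do not depend on $N$ and may change from line to line. We put $q=1-c$.

### 7.1. Results from the literature

**(A) Jacobi ensemble** ([J08]; [BG22, Theorem 14]). Let $W_1,W_2$ be independent standard $d\times d$ Wishart matrices with $n_1,n_2$ degrees of freedom. The roots of $\det(W_1-\lambda(W_1+W_2))$ are distributed as the spectrum of $\mathbf J(d;\frac{n_1-d+1}2,\frac{n_2-d+1}2)$.

Suppose that $a=d/(n_1+n_2)$ and $b=n_1/(n_1+n_2)$ have limits satisfying $0<a<\min(b,1-b)$. Then the extreme roots are
$$\sin^2\bigl(\arcsin\sqrt b\pm\arcsin\sqrt a\bigr)+O_P(d^{-2/3}).$$
The largest roots converge to Airy$_1$ on this scale, and the empirical measure converges to a Wachter law. Ensemble (4) has $(d,n_1,n_2)=(N,2N-1,n-N)$.

**(B) Rigidity** ([MM13], as used in [BG22, Proposition 12]). The spectrum of $-F$ on $V$ can be matched with that of a Haar element of $SO(T-1)$, respecting complex conjugation, with maximal error at most $T^{-1+\epsilon}$ w.h.p., for every $\epsilon>0$.

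**(C) Corners** ([BG22, Lemma 13]). Let $H$ be Haar on $SO(d)$, and let $\mathcal E$ be a fixed subspace with $\dim\mathcal E/d$ bounded away from $0$ and $1$. Then, w.h.p.,
$$\|(I+H^*)x\|^2=\langle x,(2I+H+H^*)x\rangle\ge\kappa\|x\|^2\quad\text{for all }x\in\mathcal E.$$

**(D) Concentration** ([M19, Theorem 5.17]). Let $\phi$ be a function of independent Haar elements of groups $SO(d_j)$ with $d_j\ge d$. If $\phi$ is $L$-Lipschitz in the Hilbert–Schmidt norm, then
$$\mathbb P(|\phi-\mathbb E\phi|>t)\le2e^{-(d-2)t^2/(24L^2)}.$$

### 7.2. Proof of Proposition 1

Let $\mathbf D$ and $\mathbf X$ be the $T\times N$ matrices of de-meaned differences and de-meaned $\tilde X_t$. De-trending gives $(F-I)\mathbf X=\mathbf D$. Take $\mathcal U$ to be the range of $F^{1-k}\mathbf D$.

The de-meaned regressors span $\mathcal Z$, and $\mathcal K=\mathcal Z+\operatorname{ran}\mathbf D$. Also
$$\mathcal L=\sum_{0\le j<k}F^{-j}\operatorname{ran}\mathbf X=\mathcal Z+\operatorname{ran}\mathbf X.$$
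This identifies the row spaces of $R_0,R_1$. The columns of $Y=(y_1,\dots,y_N)$ are an orthonormal basis of $\mathcal R_1$, and $\Lambda=Y^*P_0Y$.

*Removing the lags.* We use the identity
$$2\langle x,(I-F)x\rangle=\|(I-F)x\|^2.\tag{7}$$
It shows that $\mathcal Z^\perp\cap(I-F)\mathcal Z=0$ and that $H=P_{\mathcal Z}(I-F)P_{\mathcal Z}+P_{\mathcal Z^\perp}$ is invertible. Define
$$Z=(I-F)P_{\mathcal Z},\qquad F_0=I-Z(H^*)^{-1}Z^*,\qquad \tilde F=F_0^{-1}F.\tag{8}$$

On $\mathcal Z$ we have $Z^*Z=H+H^*$ and $Z^*=H^*$. The first equality makes $F_0$ orthogonal, and the second gives $F_0=F$ on $\mathcal Z$. The range of $F_0-I$ lies in $(I-F)\mathcal Z\subset\mathcal K$, so $F_0$ is the identity on $\mathcal K^\perp$.

Thus $\tilde F$ fixes $\mathcal Z$ pointwise and preserves $\mathcal Z^\perp$. Write $\equiv$ for equality modulo $(I-F)\mathcal Z$. Then $\tilde Fx\equiv Fx$ for all $x$. It follows that $\tilde F$ has no eigenvalue $1$ on $\mathcal Z^\perp$, and that
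$$\mathcal R_1=\{x\in\mathcal Z^\perp:(I-\tilde F)x\in\mathcal R_0\}.\tag{9}$$

*Identifying $\Psi$.* For $v\in\mathbb R^N$,
$$R_0^*v=\mathbf Dv-\sum_jF^{-j}\mathbf D\hat\Gamma_j^*v\equiv\mathbf D\hat\Gamma^*v.$$
Congruent vectors of $\mathcal Z^\perp$ are equal, so $\hat\Gamma$ is invertible. Since $y_i-\mathbf X\hat\beta_i\in\mathcal Z$,
$$(\tilde F-I)y_i\equiv\mathbf D\hat\beta_i\equiv R_0^*(\hat\Gamma^*)^{-1}\hat\beta_i.$$
The outer terms lie in $\mathcal Z^\perp$ and therefore coincide. Taking scalar products with $y_j$ gives
$$\Psi^*=Y^*(\tilde F-I)Y.\tag{10}$$

*The rotation.* For nonzero $y\in\mathcal R_1$, the vector $(\tilde F-I)y$ lies in $\mathcal R_0$. By (7) for $\tilde F$, it is not orthogonal to $y$. Hence $\Lambda$ is invertible, and $U=P_0Y\Lambda^{-1/2}$ is an orthonormal basis of $\mathcal R_0$. By (9) and (10),
$$(\tilde F-I)Y=U\Lambda^{-1/2}\Psi^*.\tag{11}$$

Comparing Gram matrices gives $-\Psi-\Psi^*=\Psi\Lambda^{-1}\Psi^*$. For $O$ defined by (3), this says $OO^*=I$. By (11) the matrix $\Psi$ is invertible. So $O$ has no eigenvalue $-1$, and $\det O=1$.

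Finally, for $k=1$ the map $X\mapsto\hat\beta^*X$ turns $(S_{11},S_{01},S_{00})$ into $(I,\Psi,-\Psi-\Psi^*)$. ∎

### 7.3. Proof of Theorem 6

Put $\mathcal N_j=\mathcal K_j\ominus\mathcal K_{j-1}$, and reveal $F$ on $\mathcal N_1,\dots,\mathcal N_{k-1}$ in turn. The restriction $F|_{\mathcal K_j}$ determines $\mathcal K_{j+1}$. By induction, given this restriction, the law of $F$ is invariant under right multiplication by $SO(\mathcal K_j^\perp)$.

In particular, given $F|_{\mathcal K_{j-1}}$ with $1\le j<k$,
$$F\mathcal N_j\text{ is uniformly distributed in }(F\mathcal K_{j-1})^\perp\supset\mathcal K_j^\perp,\qquad \dim\mathcal K_j^\perp\ge2N.\tag{12}$$
So $\dim\mathcal K=kN$ almost surely. Take $F_0$ from (8), which is $\mathcal F_0$-measurable. On $\mathcal Z^\perp$ the operator $-\tilde F$ has no eigenvalue $-1$, so its determinant is $1$. Its conditional law is right-invariant and hence Haar.

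Now condition on $\mathcal F_0$ and work on $\mathcal Z^\perp=\mathcal R_0\oplus\mathcal K^\perp$, which has dimension $n$. Write $\tilde F=I-2(I+S)^{-1}$. The Haar property is equivalent to the skew-symmetric matrix $S$ having density proportional to $\det(I+S)^{1-n}$.

Following the proof of [BG22, Theorem 6], introduce a matrix $B$ and skew-symmetric matrices $A,A_\perp$ by
$$S=\begin{pmatrix}A&(I-A)B\\-B^*(I+A)&B^*AB+D^{1/2}A_\perp D^{1/2}\end{pmatrix},\qquad D=I+B^*B.$$
The Jacobian is $\det(I+A)^{n-N}\det(D)^{(n-N-1)/2}$. The Schur complement of $I+A$ in $I+S$ is $D^{1/2}(I+A_\perp)D^{1/2}$. So the density of $(A,B,A_\perp)$ is proportional to
$$\det(I+A)^{1-N}\,\det(D)^{(1-n-N)/2}\,\det(I+A_\perp)^{1-n}.\tag{13}$$

By (9), $\mathcal R_1$ is the range of $\binom{I}{-B^*}$, so $\mathcal L$ and $B$ determine each other. The matrices $J=\binom I0$ and $E=\binom BID^{-1/2}$ are isometries onto $\mathcal R_0$ and $\mathcal L^\perp$. Define
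$$F_1=I-2J(I+A)^{-1}J^*,\qquad F_2=I-2E(I+A_\perp)^{-1}E^*,$$
and extend both by the identity on $\mathcal Z$. Block inversion gives
$$\begin{aligned}(I+S)^{-1}&=J(I+A)^{-1}J^*+\binom{-(I+A)^{-1}(I-A)B}{I}D^{-1/2}(I+A_\perp)^{-1}E^*\\&=J(I+A)^{-1}J^*+F_1E(I+A_\perp)^{-1}E^*.\end{aligned}$$
This says that $\tilde F=F_1F_2$, and part 1 follows.

In (13) the three variables are independent. The first factor is the Cayley density of the Haar measure on $SO(N)$, and the last is invariant under conjugation. This proves part 2.

The $\lambda_i$ are the eigenvalues of $(I+BB^*)^{-1}$, whose law under (13) is (4) by [BG22, Theorem 6]. Since $F_2Y=Y$ and $P_0Y=U\Lambda^{1/2}$, formula (10) gives $O^*=-U^*F_1U$. Part 3 now follows from part 2. ∎

### 7.4. Proofs of Theorem 2 and Corollary 4

**Lemma 8.** *Assume (1) and (2). There is a random $F'$ such that $(F',\mathcal U)$ has the law of the solvable model up to a simultaneous rotation. Marking its objects by primes, we have for every $\epsilon>0$, w.h.p.,*
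$$\|F-F'\|+\|\tilde F-\tilde F'\|+\|P_0-P_0'\|+\|P_1-P_1'\|\le N^{-1+\epsilon}.$$

*Proof.* Keep the invariant planes of $F$, and give $-F'$ the eigenangles of a Haar element of $SO(T-1)$ that is independent of the data. By (B), $\delta=\|F-F'\|\le N^{-1+\epsilon/2}$ w.h.p. Under (1) the subspace $\mathcal U$ is uniform in $V$. Applying an independent Haar rotation to $(F',\mathcal U)$ therefore makes $-F'$ Haar and independent of $\mathcal U$.

We use an elementary fact. Suppose that $M'$ has rank $d$, with nonzero singular values at least $\kappa$. Suppose also that $\operatorname{rank}M\le d$ and $\|M-M'\|<\kappa$. Then $M$ has rank $d$, and the projectors onto the two ranges differ by at most $\|M-M'\|/\kappa$.

Represent the uniform subspace in (12) as the range of a Gaussian matrix with $N$ columns. W.h.p. this matrix has norm at most $3\sqrt T$. Its projection to $\mathcal K_j'^\perp$ has at least $2N$ rows, so w.h.p. its smallest singular value exceeds $\sqrt N/3$. Hence, w.h.p.,
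$$\|(I-P_{\mathcal K_j'})F'x\|\ge\kappa\|x\|\qquad(x\in\mathcal N_j',\ j<k).\tag{14}$$

The range of $(I-P_{\mathcal K_j})FP_{\mathcal N_j}$ is $\mathcal N_{j+1}$. By induction, the fact above gives $\dim\mathcal N_j=N$ and $\|P_{\mathcal N_j}-P_{\mathcal N_j'}\|\le C\delta$ for $j\le k$. This handles $\mathcal Z$, $\mathcal K$ and $\mathcal R_0=\mathcal N_k$.

Next, $\mathcal L^\perp=(I-F^*)\mathcal K^\perp$ and $\mathcal K^\perp\subset\mathcal U^\perp$. By (C) the same fact applies, and it handles $\mathcal L$ and $\mathcal R_1$.

Finally, consider $I-F'$ on $\mathcal N_1'\oplus\dots\oplus\mathcal N_{k-1}'$, followed by projection to $\mathcal N_2'\oplus\dots\oplus\mathcal N_k'$. This map is block triangular with bounded blocks. Its diagonal blocks have bounded inverses by (14). So $\|(I-F')x\|\ge\kappa\|x\|$ on $\mathcal Z'$, and (7) gives $\|H'^{-1}\|\le C$. Formula (8) now yields $\|\tilde F-\tilde F'\|\le C\delta$. ∎

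*Proof of Theorem 2.* Let $Q$ be the orthogonal polar factor of $Y^*Y'$. Then $\|YQ-Y'\|\le2\|P_1-P_1'\|$. Use $\Lambda=Y^*P_0Y$, formula (10) and Lemma 8. They bound $\|Q^*\Lambda Q-\Lambda'\|$ and $\|Q^*\Psi Q-\Psi'\|$ by $CN^{-1+\epsilon}$.

By (A), $\lambda_N'\to\lambda_->0$. The map $M\mapsto M^{-1/2}$ is Lipschitz in norm on matrices $M\ge\kappa I$. So the bound passes to $O=-I-\Lambda^{-1/2}\Psi\Lambda^{-1/2}$. Theorem 6 gives the law of $(\Lambda',O')$, and $\epsilon$ is arbitrary. ∎

*Proof of Corollary 4.* It suffices to take $r=\lfloor(1-\eta)N\rfloor$. Let $y=Ya$, where $a$ is a unit vector supported on the first $r$ coordinates, and put $x=Q^*\Lambda^{1/2}a$. Then $\|x\|\ge\kappa$. By (11) and Theorem 2,
$$\|(F-I)y\|=\|(I+O'^*)x\|+o_P(1).$$

Put $r'=\lfloor(1-\eta/2)N\rfloor$. The density (5) is bounded, so $\lambda_r-\lambda'_{r'}\ge\kappa$ w.h.p. By the Davis–Kahan theorem, $x$ is within $o_P(1)$ of the span of the first $r'$ coordinate vectors, uniformly in $a$. Now (C) gives $\|(F-I)y\|\ge\kappa$.

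Since $(F-I)y\in\mathcal R_0$,
$$1-\|P_1Fy\|^2=\|(I-P_1)(F-I)y\|^2\ge(1-\lambda_1)\kappa^2.$$
The claim follows from $I+\Psi^*=Y^*FY$ and $\lambda_1\to\lambda_+<1$. ∎

### 7.5. Proof of Theorem 3

Put $\delta=N^{-0.99}$ and $L=\lfloor N^{0.6}\rfloor$. We first show that, w.h.p.,
$$\lambda_r'-\lambda'_{L+1}\ge\kappa L/N.\tag{15}$$

Realize $\Lambda'$ by Wishart matrices as in (A), and delete their last $L$ rows and columns. By the min-max principle, $\lambda_{L+1}'$ is at most the largest root of the smaller problem. The deletion leaves $b$ unchanged and lowers $a$ by order $L/N$. The upper edge in (A) has a positive derivative in $a$, because $a+b\to3c/(1+c)<1$. As $L/N\gg N^{-2/3}$, this proves (15).

For $i\le r$ let $v_i=Q^*e_i$. Theorem 2 gives $|\lambda_i-\lambda_i'|\le\delta$ and $\|(\Lambda'-\lambda_i')v_i\|\le2\delta$ w.h.p. The Airy points are distinct, so the inverse gaps among $\lambda_1',\dots,\lambda_{r+1}'$ are $O_P(N^{2/3})$. Therefore
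$$v_i=\sigma_ie_i+d_i,\qquad \sigma_i=\pm1,\qquad \|d_i\|=O_P(N^{-0.32}).$$
By (15), the part of $d_i$ beyond the first $L$ coordinates has norm $O_P(N^{-0.59})$.

For $j\le r$, the first $L$ coordinates of $O'e_j$ and of $O'^*e_j$ have norm $O_P(\sqrt{L/N})=O_P(N^{-0.2})$. Splitting $d_i$ at coordinate $L$, we obtain
$$|d_i^*O'e_j|+|e_j^*O'd_i|=O_P(N^{-0.52}),\qquad |d_i^*O'd_j|=O_P(N^{-0.64}).$$
These bounds need no independence between $d_i$ and $O'$. Consequently
$$O_{ij}=v_i^*O'v_j+O_P(\delta)=\sigma_i\sigma_jO'_{ij}+o_P(N^{-1/2}).$$

The coins in Step 3 make the $\sigma_i$ fair signs that are independent of each other and of $(\Lambda',O')$. A fixed corner of $\sqrt NO'$ converges to $\mathcal G_r$ and is independent of $\Lambda'$. It remains to use (3), together with $\lambda_1-\lambda_r=O_P(N^{-2/3})$ and $\delta\ll s_N$. ∎

### 7.6. Proof of Theorem 5

Until the last paragraph we work in the solvable model. Let $\mathbb E'$ be the expectation given $\mathcal F_0$, $\mathcal L$, the basis $Y$, and the $SO(\mathcal L^\perp)$-conjugacy class of $F_2$. By Theorem 6, the remaining randomness consists of two independent Haar matrices. One gives $F_1$, and the other conjugates $F_2$.

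**Lemma 9.** *Let $P$ be a fixed projector of rank $d\ge N$, and put $\tau(M)=\operatorname{tr}(PM)/d$. Let $A_l,B_l$ be a fixed number of matrix functions of Haar variables as in (D), with $d_j\ge N$. Assume that their operator norms and their Hilbert–Schmidt Lipschitz constants are bounded. If $\sum_l\mathbb E[A_lKB_l]=0$ for every skew-symmetric $K=PKP$, then*
$$\Bigl\|\sum_l\mathbb E[A_l]P\;\mathbb E\tau(B_l)\Bigr\|\le C/N.$$

*Proof.* Take $K=xe_b^*-e_bx^*$, where $x=Px$ and $(e_b)$ is an orthonormal basis of the range of $P$. Apply the hypothesis to $e_b$ and sum over $b$. This gives
$$\sum_l\mathbb E[A_l\tau(B_l)]x=\frac1d\sum_l\mathbb E[A_lPB_l^*]x.$$
The function $\tau(B_l)$ is $CN^{-1/2}$-Lipschitz, so its standard deviation is $O(1/N)$ by (D). ∎

**Lemma 10.** *Under (2), for fixed $s$, we have $\|\mathbb E'[Y^*F^sY]-\rho_s(\Lambda)\|\to0$ in probability.*

*Proof.* Fix $0<\omega\le1/10$. Put $G=(I-\omega F)^{-1}$ and $W=GF_0F_1$. Let $\bar P_0,\bar P_1$ be the projectors onto $\mathcal K^\perp,\mathcal L^\perp$. Errors in matrix identities are in operator norm.

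*Step 1: the factor $F_1$.* Vary $F_1\mapsto F_1e^{tK}$, with $K$ skew-symmetric on $\mathcal R_0$. The derivative of $W$ is $WK(I+\omega F_2W)$, and it has conditional mean zero. Since $\|\omega F_2W\|\le1/9$, Lemma 9 gives
$$\mathbb E'[W]P_0=O(1/N).$$
We also have $W\bar P_0=G\bar P_0$ exactly.

*Step 2: the factor $F_2$.* Vary $F_2\mapsto e^{tK}F_2e^{-tK}$, with $K$ skew-symmetric on $\mathcal L^\perp$. The derivative of $G$ is $\omega(WKF_2G-GFKG)$. With $\tau$ the normalized trace on $\mathcal L^\perp$, Lemma 9 gives
$$\mathbb E'[GF]\bar P_1=h\,\mathbb E'[W]\bar P_1+O(1/N),\qquad h=\frac{\mathbb E'\tau(F_2G)}{\mathbb E'\tau(G)},\qquad |h|\le\frac54.$$
We also have $GFP_1=WP_1$ exactly.

*Step 3: reduction to planes.* On $\mathcal Z^\perp$ we have $P_0+\bar P_0=P_1+\bar P_1=I$. Combine Steps 1 and 2 with $G=I+\omega GF$. On vectors of $\mathcal Z^\perp$ we obtain
$$\mathbb E'G=\bigl(I-\omega\bar P_0(P_1+h\bar P_1)\bigr)^{-1}+O(1/N).\tag{16}$$

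Write $y_i=\sqrt{\lambda_i}\,u_i+\sqrt{1-\lambda_i}\,z_i$ with unit vectors $u_i\in\mathcal R_0$ and $z_i\in\mathcal K^\perp$. The planes spanned by $u_i,z_i$ are mutually orthogonal and invariant under $P_0$ and $P_1$. On the $i$th plane $\bar P_0=z_iz_i^*$ and $P_1=y_iy_i^*$. On the remaining $n-2N$ dimensions $\bar P_0=\bar P_1=I$.

Put $x=-\omega(1-h)/(1-\omega)$, so that $|x|\le1/4$ and
$$1-\omega z_i^*(P_1+h\bar P_1)z_i=(1-\omega)(1-x\lambda_i).$$
Inverting (16) on each plane gives
$$\mathbb E'[Y^*GY]=I+\frac{\omega}{1-\omega}(I-\Lambda)(I-x\Lambda)^{-1}+O(1/N),\tag{17}$$
$$(1-\omega)\,\mathbb E'\operatorname{tr}(G\bar P_0)=\sum_i\frac1{1-x\lambda_i}+\frac{n-2N}{1-x}+O(1).\tag{18}$$

*Step 4: the value of $x$.* Condition only on $\mathcal F_0$, and vary $F\mapsto Fe^{tK}$ with $K$ skew-symmetric on $\mathcal Z^\perp$. The derivative of $GF$ is $GFKG$. By Theorem 6 and Lemma 9,
$$\mathbb E[GF\mid\mathcal F_0]P_{\mathcal Z^\perp}=O(1/N).$$
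The projector $\bar P_0$ is $\mathcal F_0$-measurable, so (D) gives $\mathbb E|\operatorname{tr}(GF\bar P_0)|\le C$. Hence $\mathbb E'\operatorname{tr}(G\bar P_0)=n-N+O_P(1)$.

Convergence to (5) is uniform for the test functions $(1-x\lambda)^{-1}$ with $|x|\le1/4$. So (18) becomes
$$\ell:=m+\frac{1-2c}{1-x}=q(1-\omega)+o_P(1),\qquad m:=c\int\frac{d\nu(\lambda)}{1-x\lambda}.$$
The Stieltjes transform of (5) is
$$\int\frac{d\nu(\lambda)}{\zeta-\lambda}=\frac{q\zeta-c-(1+c)\sqrt{(\zeta-\lambda_-)(\zeta-\lambda_+)}}{2c\,\zeta(1-\zeta)}.$$
Therefore $(x-1)m^2+(cx-q)m+c=0$. In terms of $\ell$ this reads $x\ell(\ell+c)=(\ell-q)(\ell+2c)$, and we conclude that
$$x=-\frac{\omega(1+c-q\omega)}{(1-\omega)(1-q\omega)}+o_P(1).$$

*Step 5: the coefficients.* Substitute this into (17). Up to $o_P(1)$, the result is the following function of $\Lambda$:
$$\frac{1-(q-c\lambda)\omega}{1-(2-c-(1+c)\lambda)\omega+q(1-\lambda)\omega^2}=\sum_{s\ge0}\rho_s(\lambda)\omega^s.$$
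Let $\Delta_s=\mathbb E'[Y^*F^sY]-\rho_s(\Lambda)$. Then $\|\Delta_s\|\le2\cdot3^s$, and $\|\sum_s\Delta_s\omega^s\|\to0$ in probability for each $\omega$. By induction on $s$, we get $\|\Delta_s\|\le C_s\omega+o_P(1)$. Let $\omega\to0$. ∎

We now remove the expectation. Fix $s$ and $0<\eta<t<1$. Constants below may depend on $s$, but not on $\eta$ or $t$.

For integers $0\le l\le1/\eta$, let $\mathcal E_l$ be the span of the $y_i$ with $|\lambda_i-l\eta|\le2\eta$. These spaces are fixed under $\mathbb E'$. By (A), their dimensions are at most $C\eta N$ w.h.p., so their unit spheres have $t$-nets of size at most $(3/t)^{C\eta N}$.

For fixed unit vectors, $\langle y,F^s\tilde y\rangle$ is a $C$-Lipschitz function of the two Haar variables. By (D), it deviates from its conditional mean by more than $t$ with probability at most $2e^{-\kappa Nt^2}$. Choose $\eta$ so small that the union bound over pairs of net points tends to zero. Together with Lemma 10, this gives w.h.p.
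$$\bigl|\langle y,F^s\tilde y\rangle-\rho_s(l\eta)\langle y,\tilde y\rangle\bigr|\le Ct$$
for all $l,l'$ and all unit vectors $y\in\mathcal E_l$, $\tilde y\in\mathcal E_{l'}$.

If $y$ is a $\delta$-relation with parameter $\lambda$, then $\|(P_1P_0-\lambda)P_1y\|\le2\delta$. Hence $y$ lies within $C\delta/\eta$ of $\mathcal E_l$ whenever $|\lambda-l\eta|\le\eta$. Letting $N\to\infty$ and then $t\to0$ proves the theorem for the solvable model.

By Lemma 8, w.h.p. every $\delta_N$-relation of the data is a $(\delta_N+N^{-1/2})$-relation of $(F',\mathcal U)$ with the same parameter. Also $\|F^s-F'^s\|\to0$ in probability. This proves the theorem for the data. ∎

### 7.7. Proof of Proposition 7

Compare the data with the random walk (1) that has the same $X_0$, $\mu$ and errors, and let $P_0,P_1$ refer to that walk. The difference of the two processes stays in the sum of the column spaces of $\Pi$ and the $\Gamma_j$, which has dimension $o(N)$. De-trending and cyclic indexing change the data matrices by bounded rank.

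A change of rank $d$ in a matrix changes the projector onto its row space by rank at most $2d$. Apply this first to the regressors and then to the residuals. It gives $\operatorname{rank}(\check P_a-P_a)=o(N)$ for $a=0,1$. Therefore
$$\sum_i\bigl(\|\check y_i-P_1\check y_i\|^2+\|P_1P_0\check y_i-\check\lambda_i\check y_i\|^2\bigr)\le\|\check P_1-P_1\|_{HS}^2+\|\check P_1\check P_0-P_1P_0\|_{HS}^2=o(N).$$
So for some deterministic $\delta_N\to0$, all but $o(N)$ of the $\check y_i$ are $\delta_N$-relations with parameters $\check\lambda_i$. Theorem 5 applies to them, and the remaining terms are bounded. ∎
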